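\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Composable Keyless Authentication from an Advantage in Channel Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that Alice and Eve reach Bob through binary symmetric channels with parameters $0\le p<q\le 1/2$. Ostrev proved that Alice can then send Bob a message at any rate below $h(q)-h(p)$, with composable, unconditional authentication and without a key. We give a shorter proof of this theorem. When the codewords are chosen greedily, the probability that Bob confuses one of Alice's messages with an earlier one in the list is at most the probability that Eve can forge a message. A single counting estimate therefore gives both authentication and error correction. The only outside result needed is the weak law of large numbers.
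\end{abstract}

\section{Introduction}

A receiver who wants to tell a legitimate sender from an impostor needs some asymmetry between the two. The usual source of asymmetry is a secret key \cite{wegman}, but channel noise can serve as well. Ostrev \cite[Theorem 3]{ostrev} considered a receiver Bob who hears Alice through a binary symmetric channel with parameter $p$, and hears Eve through one with parameter $q$, where $0\le p<q\le 1/2$. He showed that at every rate below $h(q)-h(p)$, where $h$ is the binary entropy, long enough codes let Bob decode Alice and reject Eve. The guarantee holds against unbounded adversaries and is composable in the sense of Abstract Cryptography \cite{maurerrenner,maurer}.

The proof in \cite{ostrev} treats error correction and authentication separately. For error correction it draws a random codebook of twice the required size, takes a union bound over competing codewords, fixes a good codebook and discards half of it. For authentication it counts the words that Bob accepts. Three lemmas about distinguishers then lead to composable security.

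Keyless authentication has also been studied with stand-alone definitions of security. Jiang \cite[Section IV]{jiang}, in a model that also has an insecure noiseless channel, puts a fixed prefix in front of an ordinary codeword and lets Bob test the statistics of the received prefix. This device gives another route to Ostrev's theorem, and even to higher rates. It requires the channel coding theorem and two further estimates, one showing that Alice passes the test and one showing that Eve fails it. Tu and Lai \cite{tulai} showed that, for discrete memoryless channels, the authenticated capacity is the ordinary capacity unless Eve can simulate Alice's channel.

In this paper, we show that error correction needs no counting estimate of its own. Let $U$ be Alice's noise and let $B$ be the set of noise patterns that Bob tolerates. For a greedily chosen code, the worst-case probabilities of decoding error and of false acceptance satisfy
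\[
p_{de}\le \Pr(U\notin B)+p_{fa}.
\]
The reason is that Eve can always send a uniformly random word. If Bob rejects it with high probability, then most of the output space is unused, and there is room for another codeword. Thus it is enough to count the words that Bob accepts. The random codebook, the union bound over codewords and the expurgation of \cite{ostrev} are not needed, and neither are the prefix test and the coding theorem used in \cite{jiang}. A one-paragraph coupling replaces the three lemmas about distinguishers.

The greedy choice of codewords is due to Feinstein \cite{feinstein}. The count of accepted words and the simulator are those of \cite{ostrev}, and we give both in full. The coupling is the standard ``identical until bad'' argument; see for example \cite{bellare}. What we add is the use of the displayed inequality to deduce one half of the theorem from the other. As a measure of what remains, note that the case $q=1/2$ of the theorem already contains the coding theorem for the binary symmetric channel. In that case our coding argument is Feinstein's proof of the coding theorem, and the general case costs one more term in one inequality.

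Sections \ref{sec:prelim} and \ref{sec:ac} fix the notation and the definition of security. Section \ref{sec:main} contains the theorem and its proof. Section \ref{sec:ext}, which the proof does not use, treats general memoryless channels, higher rates, and stronger adversaries. We close in Section \ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Words in $\{0,1\}^n$ are added coordinatewise modulo 2, and $c+B=\{c+u:u\in B\}$. Logarithms are binary, and $h(t)=-t\log t-(1-t)\log(1-t)$, with $0\log 0=0$.

Let $X$ be a word of $n$ independent $Bernoulli(t)$ bits, and let $\mu(x)=\Pr(X=x)$. We collect its likely values in the set
\[
L(n,t,s)=\{x\in\{0,1\}^n:\mu(x)\ge 2^{-ns}\}.
\]
The following is a one-sided form of the usual facts about typical sequences \cite[Chapter 3]{cover}.

\begin{lemma}\label{lem:likely}
We have $|L(n,t,s)|\le 2^{ns}$. As $n\to\infty$, the probability that $X\in L(n,t,s)$ tends to $1$ if $s>h(t)$, and to $0$ if $s<h(t)$.
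\end{lemma}

\begin{proof}
The size bound holds because $\mu$ sums to $1$. The event in question is $-\frac1n\log\mu(X)\le s$. Its left side is an average of $n$ independent, identically distributed variables of mean $h(t)$, so the weak law of large numbers gives both limits.
\end{proof}

\section{Abstract Cryptography}\label{sec:ac}

We use the definitions of \cite{maurerrenner,maurer} in the form adopted in \cite{ostrev}. A \emph{resource} is a system with one interface for each of Alice, Bob and Eve. A \emph{converter} is placed between one of these interfaces and its user, and a subscript $A$, $B$ or $E$ says which one. A \emph{protocol} consists of a converter for Alice and a converter for Bob. The \emph{filters} $\sharp_E$ and $\flat_E$ model the absence of Eve by closing her interface.

A \emph{distinguisher} $\mathcal D$ is a computationally unbounded system that uses all three interfaces of a resource and then outputs a bit. We put
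\[
d(\mathcal R,\mathcal S)=\sup_{\mathcal D}|\Pr(\mathcal{DR}=1)-\Pr(\mathcal{DS}=1)|.
\]

\begin{definition}\label{def:construction}
For a protocol $\pi=(\pi_A,\pi_B)$, we write $\mathcal R\xrightarrow{\pi,\epsilon}\mathcal S$ if
\begin{enumerate}
\item $d(\pi_A\pi_B\sharp_E\mathcal R,\ \flat_E\mathcal S)<\epsilon$, and
\item $d(\pi_A\pi_B\mathcal R,\ \sigma_E\mathcal S)<\epsilon$ for some converter $\sigma$, called the simulator.
\end{enumerate}
\end{definition}

Such constructions compose in sequence and in parallel, with the errors adding up \cite[Theorem 1]{maurer}. This explains the word ``composable'', but plays no part in our proofs.

\section{An authenticated channel from an advantage in channel noise}\label{sec:main}

The ideal resource $\mathcal A^k$ carries a $k$-bit message:
\begin{enumerate}
\item If Alice enters $m$, then Bob and Eve both receive $m$.
\item If Eve enters a message, then Bob receives the error symbol $\bot$.
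\end{enumerate}
For the real resource $\mathcal N^n_{p,q}$, let $U$ be a word of $n$ independent $Bernoulli(p)$ bits and let $V$ be a word of $n$ independent $Bernoulli(q)$ bits, both independent of the input:
\begin{enumerate}
\item If Alice enters $x\in\{0,1\}^n$, then Bob receives $x+U$ and Eve receives $x$.
\item If Eve enters $z\in\{0,1\}^n$, then Bob receives $z+V$.
\end{enumerate}
As in \cite{ostrev}, each resource takes a single input, from Alice or from Eve. Rates are nonnegative, and a message length $rn$ may be rounded either up or down.

\begin{theorem}[{\cite[Theorem 3]{ostrev}}]\label{thm:main}
Fix $0\le p<q\le 1/2$, a rate $r<h(q)-h(p)$ and $\epsilon>0$. For every large enough $n$, some protocol $\pi^n=(E^n,D^n)$ satisfies $\mathcal N^n_{p,q}\xrightarrow{\pi^n,\epsilon}\mathcal A^{rn}$.
\end{theorem}

We number the $k$-bit messages $1,\dots,M$, where $M=2^k$. A \emph{code} is a protocol in which $E^n$ maps each message $i$ to a word $c_i$, and $D^n$ maps each received word to a message or to $\bot$. Its probabilities of decoding error and of false acceptance are
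\[
p_{de}=\max_i\Pr(D^n(c_i+U)\ne i),\qquad
p_{fa}=\max_z\Pr(D^n(z+V)\ne\bot).
\]
Theorem \ref{thm:main} is the combination of the next two propositions, which are proved in Subsections \ref{sub:code} and \ref{sub:coupling}.

\begin{proposition}\label{prop:code}
Fix $0\le p<q\le 1/2$ and a rate $r<h(q)-h(p)$. There are codes of length $n$ for $rn$-bit messages such that $p_{de}\to0$ and $p_{fa}\to0$ as $n\to\infty$.
\end{proposition}

\begin{proposition}\label{prop:coupling}
If a code $\pi^n$ of length $n$ for $k$-bit messages has $p_{de}<\epsilon$ and $p_{fa}<\epsilon$, then $\mathcal N^n_{p,q}\xrightarrow{\pi^n,\epsilon}\mathcal A^k$.
\end{proposition}

\subsection{A greedy code is good}\label{sub:code}

\begin{proof}[Proof of Proposition \ref{prop:code}]
Let $\delta=(h(q)-h(p)-r)/3>0$ and $B=L(n,p,h(p)+\delta)$. Start from $S_0=\emptyset$. For $i=1,\dots,M$,
\[
\text{choose $c_i$ to minimize }\Pr(c_i+U\in S_{i-1}),
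\quad\text{and put }S_i=S_{i-1}\cup(c_i+B).
\]
Bob decodes $y$ to the least $i$ with $y\in c_i+B$, and to $\bot$ if there is no such $i$. The set of words he accepts is $S_M$.

We first bound $p_{de}$ in terms of $p_{fa}$. For any set $S$ and any fixed word $u$, exactly $|S|$ words $x$ satisfy $x+u\in S$. Hence $\Pr(x+U\in S)$ and $\Pr(x+V\in S)$ both have average $|S|/2^n$ over $x\in\{0,1\}^n$. An average lies between the minimum and the maximum, so
\[
\Pr(c_i+U\in S_{i-1})\le\frac{|S_{i-1}|}{2^n}\le\frac{|S_M|}{2^n}
\le\max_z\Pr(z+V\in S_M)=p_{fa}.
\]
Bob decodes $c_i+U$ to $i$ whenever $U\in B$ and $c_i+U\notin S_{i-1}$. Therefore
\begin{equation}\label{eq:de}
p_{de}\le\Pr(U\notin B)+p_{fa}.
\end{equation}

It remains to bound $p_{fa}$. Whatever word Eve sends, the number of values of $V$ that make Bob accept is
\[
|S_M|\le M|B|\le 2^{rn+1}\,2^{n(h(p)+\delta)}=2^{1+n(h(q)-2\delta)}.
\]
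Each value outside $L(n,q,h(q)-\delta)$ has probability below $2^{-n(h(q)-\delta)}$, so
\begin{equation}\label{eq:fa}
p_{fa}\le\Pr\big(V\in L(n,q,h(q)-\delta)\big)+2^{1-n\delta}.
\end{equation}
By Lemma \ref{lem:likely}, the right side of \eqref{eq:fa} tends to $0$, and then so does the right side of \eqref{eq:de}.
\end{proof}

\subsection{A good code gives a construction}\label{sub:coupling}

\begin{proof}[Proof of Proposition \ref{prop:coupling}]
When the simulator $\sigma$ receives a message $i$ from $\mathcal A^k$, it shows $c_i$ to Eve. When it receives a word from Eve, it enters a fixed message into $\mathcal A^k$.

Run a distinguisher against $E^n_AD^n_B\mathcal N^n_{p,q}$ and against $\sigma_E\mathcal A^k$ with the same random coins, so that it enters the same input in both runs. If it enters $i$ as Alice, then Eve sees $c_i$ in both runs, and Bob receives $i$ in both except with probability at most $p_{de}$. If it enters a word as Eve, then Bob receives $\bot$ in both except with probability at most $p_{fa}$. When the two runs show the distinguisher the same outputs, it returns the same bit. The distance is therefore at most $\max(p_{de},p_{fa})<\epsilon$, which is condition 2 of Definition \ref{def:construction}. With the filters attached, only Alice's input and Bob's output remain, and the same argument gives distance at most $p_{de}<\epsilon$. This is condition 1.
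\end{proof}

Theorem \ref{thm:main} is now proved.

\section{Extensions}\label{sec:ext}

We first show that the greedy argument also proves the more general theorem of \cite{ostrev}. We then raise the rate in the binary case, and finally allow blocking and repeated use.

\subsection{General memoryless channels}

Let $\mathcal N^n_{P,Q}$ be defined like $\mathcal N^n_{p,q}$, except that Alice's letters pass through a memoryless channel $P(y|x)$ and Eve's through a memoryless channel $Q(y|z)$. All alphabets are finite. A distribution $P_X$ on Alice's letters, together with $P$, determines a pair of random variables $(X,Y)$. We write $H$ for Shannon entropy and $I$ for mutual information.

\begin{theorem}[{\cite[Theorem 4]{ostrev}}]\label{thm:dmc}
Fix $\epsilon>0$ and a rate
\[
r<\sup_{P_X}\min\Big\{I(X;Y),\ \min_zH(Q(\cdot|z))-H(Y|X)\Big\}.
\]
For every large enough $n$, some protocol $\pi^n$ satisfies $\mathcal N^n_{P,Q}\xrightarrow{\pi^n,\epsilon}\mathcal A^{rn}$.
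\end{theorem}

\begin{proof}
Put $a=H(Y|X)$ and $b=\min\{H(Y),\min_zH(Q(\cdot|z))\}$. By hypothesis we can choose $P_X$ so that $\delta=(b-a-r)/3>0$. For an input word $x$, let
\[
B_x=\{y:P^n(y|x)\ge2^{-n(a+\delta)}\},
\]
a set of at most $2^{n(a+\delta)}$ words. If $(X^n,Y^n)$ consists of $n$ independent copies of $(X,Y)$, then $\alpha_n=\Pr(Y^n\notin B_{X^n})\to0$ by the weak law of large numbers.

Let $W$ be a word of $n$ independent letters, each distributed as $Y$ or according to some $Q(\cdot|z)$, and let $\mu$ be the distribution of $W$. Then $-\log\mu(W)$ has mean at least $nb$ and variance at most $nv$, for a constant $v$ depending only on $P_X$, $P$ and $Q$. By Chebyshev's inequality, $\mu(W)\ge2^{-n(b-\delta)}$ with probability at most $v/(n\delta^2)$. A union $S$ of at most $M$ of the sets $B_x$ has at most $2^{1+n(b-2\delta)}$ elements. As in \eqref{eq:fa}, it follows that
\begin{equation}\label{eq:general}
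\Pr(W\in S)\le\beta_n,\qquad\text{where }\beta_n=\frac{v}{n\delta^2}+2^{1-n\delta}\to0.
\end{equation}

Starting from $S_0=\emptyset$, let $c_i$ be a word $x$ that maximizes $P^n(B_x\setminus S_{i-1}\,|\,x)$, and put $S_i=S_{i-1}\cup B_{c_i}$. Bob decodes the words of $S_i\setminus S_{i-1}$ to $i$ and rejects those outside $S_M$. By \eqref{eq:general} with $W=Y^n$, the maximized quantity has average at least $1-\alpha_n-\beta_n$ when $x$ is drawn as $X^n$. Hence $p_{de}\le\alpha_n+\beta_n$. By \eqref{eq:general} with $W$ the output of Eve's channel, $p_{fa}\le\beta_n$. The proof of Proposition \ref{prop:coupling} does not depend on the channels, and it gives the conclusion.
\end{proof}

\subsection{Rates up to the capacity}

Jiang's prefix \cite{jiang} turns two instances of Proposition \ref{prop:code} into a composable version, for binary symmetric channels, of the capacity result of \cite{tulai}.

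\begin{corollary}\label{cor:capacity}
For $0\le p<q\le1/2$, the conclusion of Theorem \ref{thm:main} holds at every rate $r<1-h(p)$.
\end{corollary}

\begin{proof}
Proposition \ref{prop:code} at rate $0$ gives a code with a single codeword $w$, of some fixed length $\ell$, for which $p_{de},p_{fa}<\epsilon/2$. Apply the proposition again with $1/2$ in place of $q$ and with a rate strictly between $r$ and $1-h(p)$. For large $n$, after dropping any surplus messages, this gives a code of length $n-\ell$ for $rn$-bit messages with $p_{de}<\epsilon/2$.

Alice sends $w$ followed by a codeword of the second code. Bob outputs $\bot$ if the first decoder rejects the first $\ell$ bits, and otherwise applies the second decoder to the rest. The combined code has $p_{de}<\epsilon$ and $p_{fa}<\epsilon/2$, so Proposition \ref{prop:coupling} applies.
\end{proof}

The threshold cannot be raised further: even without Eve, rates above $1-h(p)$ do not allow vanishing decoding error \cite[Section 7.9]{cover}.

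\subsection{Blocking and repeated use}

Suppose that both resources let Eve block Alice's transmissions, and that they take up to $t$ adaptively chosen inputs, with fresh noise each time. The filters never block, and the simulator forwards Eve's blocking decisions.

In the coupling of Subsection \ref{sub:coupling}, a blocked message $i$ shows $c_i$ to Eve and nothing to Bob in both runs. As long as the runs have agreed, each word that reaches Bob separates them with conditional probability at most $\max(p_{de},p_{fa})$. Both distances in Definition \ref{def:construction} are thus at most $t\max(p_{de},p_{fa})$. Theorems \ref{thm:main} and \ref{thm:dmc} and Corollary \ref{cor:capacity} therefore hold in this setting for every fixed $t$.

\section{Conclusion and future work}\label{sec:concl}

We have derived Ostrev's theorem from a greedy choice, one counting estimate and a coupling. The set of accepted words is small, and this one fact both keeps Eve out and leaves room for each new codeword.

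Two directions seem worth pursuing. First, the derivation of \eqref{eq:de} uses only that the noise is additive and independent of the input, so it may be useful for channels with memory and for short block lengths. Second, the greedy search is not efficient. In Corollary \ref{cor:capacity} the second code can be any reliable code, including an efficient one, but it would be interesting to know which efficient codes satisfy an inequality like \eqref{eq:de} directly.

\end{document}
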